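# Trading Fatness for Depth: Near-Tight Bounds for Pooling Networks that Compute ε-Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ciolli, Sidiropoulos and Wang showed that a Sumformer can compute relaxed $\varepsilon$-kernels of $\alpha$-fat point sets in $\mathbb R^d$ with a latent dimension that is independent of the input size but grows as $\alpha^{-(d-1)}$. We determine how far the dependence on fatness can be reduced, for fixed $d$ and $\varepsilon$. We consider networks with $L$ global pooling layers and arbitrary Borel pointwise maps. They may pool by maximum, by hard attention, or by sums subject to an arbitrarily small relative error that does not depend on the input size. The optimal latent dimension has three regimes. For $L\le d/2$ it is $\alpha^{-\gamma}$, for an explicit $\gamma$ that equals $(d-L)/(2L^2)$ when $L$ divides $d$. For $d/2<L<d$ it is $(\log\frac1\alpha)^{1/(2L-d)}$. For $L\ge d$ it is constant. The first two bounds are tight up to a factor logarithmic in the bound itself. In this model, therefore, removing the dependence on fatness takes exactly $d$ layers. The lower bounds hold even for constant-factor approximation of the minimum width or the hull volume. The upper bounds use discontinuous pointwise maps.

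## 1 Introduction

A neural network for a geometric problem is most useful when its size does not grow with its input. Chen, Ciolli, Sidiropoulos and Wang [9] obtained such networks for extent measure problems by aligning a Sumformer [2] with the $\varepsilon$-kernel technique [1]. Their model pools over the input twice: first to find the extreme value in each of many directions, and then to average the nearly extreme points. For $\alpha$-fat inputs in $\mathbb R^d$ it uses $O((\alpha\varepsilon)^{-(d-1)})$ directions. They list the dependence on fatness as a limitation.

Classical algorithms avoid this dependence by first finding an affine map that makes the input fat [1, 4]. They find it one axis at a time, with a new pass over the data for each axis. A network makes only as many passes as it has pooling layers, but it can evaluate many nonlinear features in each pass. We ask how many features are needed to make up for missing passes.

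**New work.** We answer this question for every dimension and depth, in a model that places no limit on pointwise computation (Definition 2.1). For $L\le d/2$, define $\gamma$ by

$$\frac1\gamma=\min\Big\{\frac2{g_1}+\dots+\frac2{g_L}\ :\ g_t\in\{1,2,\dots\},\ \ g_1+\dots+g_L=d-L\Big\}.$$

Set

$$\Phi=\Phi_{d,L}(\alpha)=\begin{cases}\alpha^{-\gamma}& L\le d/2,\\ (\log\frac1\alpha)^{1/(2L-d)}& d/2<L<d,\\ 1& L\ge d.\end{cases}$$

**Lower bounds.** For $L<d$, approximating the minimum width or the hull volume within any constant factor needs latent dimension $\Omega(\Phi/\log\Phi)$ (Theorem 3.1). This holds in exact arithmetic for maxima and hard attention. For sums, it assumes that the network tolerates some relative error independent of the input size.

**Matching constructions.** For fixed $\varepsilon$, latent dimension $O(\Phi)$ suffices for a relaxed $\varepsilon$-kernel, with any one of the three kinds of pooling and with discontinuous pointwise maps (Theorem 4.1). With two layers, the number used in [9], the optimal dependence in $\mathbb R^3$ is thus about $\log(1/\alpha)$, against $\alpha^{-2}$ there. In $\mathbb R^4$ a polynomial dependence is unavoidable with two layers.

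| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=5$ | $L=6$ |
|---|---|---|---|---|---|---|
| $d=2$ | $\alpha^{-1/2}$ | 1 | 1 | 1 | 1 | 1 |
| $d=3$ | $\alpha^{-1}$ | $\log\frac1\alpha$ | 1 | 1 | 1 | 1 |
| $d=4$ | $\alpha^{-3/2}$ | $\alpha^{-1/4}$ | $\log^{1/2}\frac1\alpha$ | 1 | 1 | 1 |
| $d=5$ | $\alpha^{-2}$ | $\alpha^{-1/3}$ | $\log\frac1\alpha$ | $\log^{1/3}\frac1\alpha$ | 1 | 1 |
| $d=6$ | $\alpha^{-5/2}$ | $\alpha^{-1/2}$ | $\alpha^{-1/6}$ | $\log^{1/2}\frac1\alpha$ | $\log^{1/4}\frac1\alpha$ | 1 |

Table 1: The values of $\Phi_{d,L}(\alpha)$ in low dimensions.

**Related work.** Lower bounds on the latent dimension of set networks have mostly concerned its growth with the number of points [13, 14]. Bhattacharyya [5] proves such bounds for stacked networks, also modelling sums as noisy. The bounds here concern the shape of the input. Our starting observation, that a max-pooling layer sees only a few critical points, is from PointNet [11].

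Query bounds for approximating convex hulls are known for restricted queries such as range emptiness [12]. Andoni and Nguyen [3] and Chan [8] compute the width and $\varepsilon$-kernels from linear sketches, which amount to a single layer of exact sums. The size and precision of these sketches grow with the number of points or the size of the underlying grid, so they do not conflict with our lower bound.

The case $L\ge d$ of our upper bound is essentially the classical algorithm [1, 4], and the case $L=1$ is the Bronshteyn–Ivanov construction [6] as used for kernels in [7]. To our knowledge, the intermediate constructions and the lower bounds are new. Lemma 3.2 uses the standard smoothing property of the $k$-plane transform and the dyadic splitting from the Rademacher–Menshov inequality. Comparing incidences at two scales by an $L^2$ estimate goes back to Roth's work on the Heilbronn triangle problem.

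## 2 Preliminaries

Throughout, $d\ge2$ is fixed and $\alpha$ is sufficiently small. Logarithms are base 2. The constants $c,C$ and those in asymptotic notation may depend on $d$ and on the accuracy parameters $\varepsilon,\kappa$.

**Kernels and fatness.** An input is a finite multiset $P\subset\mathbb C_d=[-1,1]^d$. Its width in a unit direction $u$ is $\mathsf w_u(P)=\max_{p,q\in P}\langle u,p-q\rangle$, and its *minimum width* is $\mathsf w(P)=\min_u\mathsf w_u(P)$. Following [9], $P$ is *$\alpha$-fat* if $o+\alpha\mathbb C_d\subseteq\mathrm{CH}(P)\subseteq o+\mathbb C_d$ for some $o$. A set $Q\subseteq\mathrm{CH}(P)$ is a *relaxed $\varepsilon$-kernel* if $\mathsf w_u(Q)\ge(1-\varepsilon)\mathsf w_u(P)$ for all $u$. It is an *$\varepsilon$-kernel* if also $Q\subseteq P$. Every $P$ has an $\varepsilon$-kernel of size $O_d(\varepsilon^{-(d-1)/2})$ [1].

**Pooling networks.** We count only the pooling operations of a network.

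**Definition 2.1.** *A pooling network with $L$ layers, latent dimension $m$ and tolerance $\rho\in(0,\frac12]$ has $m$ heads in each layer. Each head applies a Borel function $\phi:\mathbb C_d\to\mathbb R$ to the input points. This function may depend arbitrarily on $n=|P|$ and on the answers of earlier layers. There are three kinds of head.*

- *A max head answers $\max_{p\in P}\phi(p)$.*
- *A selection (hard attention) head answers any point of $P$ that maximizes $\phi$.*
- *A sum head answers any $z$ with $|z-\sum_{p\in P}\phi(p)|\le\rho\sum_{p\in P}|\phi(p)|$.*

*The output is an arbitrary function of $n$ and the answers. It must be correct for all admissible answers.*

The parameters $m$ and $\rho$ may depend on $\alpha$, but not on $n$. Some restriction on sums is necessary. If $i(p)$ is the index of the grid cell containing $p$, then the single exact sum $\sum_p(n+1)^{i(p)}$ reveals the whole rounded input.

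**Sumformers.** A Sumformer block replaces each token $x_i$ by $\psi(x_i,\sum_j\phi(x_j))$. After any number of blocks, a token is a function of its input point and the earlier sums. Each block is therefore one pooling layer. The kernel network of [9] ends with a readout that forms $k$ weighted averages of the input points, which is one more layer with $(d+1)k$ sum heads. The sums of high powers by which [9] imitates a maximum are stable under relative error, and their exponents may depend on $n$ in our model.

**Motivating example.** Consider a thin set in the plane. With two layers, we can find two nearly farthest points and then the point farthest from their line. This estimates the width. With one layer, all features must be chosen before the line is known. If the line carries many input points, a point at distance $\delta$ from it is noticed only when it beats the whole line in some feature. For a random line and point, a linear feature achieves this with probability roughly $\delta$. The negated distance to a fixed site achieves roughly $\sqrt\delta$. We show next that no feature does much better, and that the argument can be repeated through the layers.

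## 3 Lower bounds for pooling networks

**Theorem 3.1.** *Let $1\le L<d$ and $\kappa\ge1$, and let $\mu(P)$ be either $\mathsf w(P)$ or $\mathrm{vol}(\mathrm{CH}(P))$. Suppose that an $L$-layer pooling network, with any tolerance $\rho>0$, outputs a number in $[\mu(P)/\kappa,\kappa\mu(P)]$ for every $\alpha$-fat $P$. Then its latent dimension is $m=\Omega(\Phi/\log\Phi)$. The implied constant does not depend on $\rho$.*

The same bound follows for relaxed $\varepsilon$-kernels. It also follows for the volumes of the minimum enclosing ellipsoid and box, which are within constant factors of the hull volume. The hard inputs have $O((m/\rho)^L)$ points, or $O(m)$ points if there are no sum heads. Proofs for this section are in Appendix A.1.

The proof is an adversary argument. The adversary keeps a probability measure $\nu$ such that most points drawn from $\nu$ could be added to the input without changing any answer so far. For each layer, it places input points on a low-dimensional *base* and replaces $\nu$ by a more concentrated *successor*.

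We use two kinds of measure. $\mathrm{Ball}(o,\Delta)$ is uniform on the ball with centre $o$ and radius $\Delta$. For $\omega>0$ and a positive integer $K$, $\mathrm{Cone}(o,\omega,K)$ is the law of

$$o+\omega2^a\xi\,(1,\theta),$$

where $a\in I_K=\{2K+1,\dots,3K\}$, $\xi\in[1,2)$ and $\theta\in[0,1)^{d-1}$ are independent and uniform. The law conditioned on $a$ is the *$a$-th shell*. Its support lies within distance $2\sqrt d\,\omega2^a$ of $o$, and its density there is between $2^{1-d}(\omega2^a)^{-d}$ and $(\omega2^a)^{-d}$.

### 3.1 Hiding behind a flat

A *flat step* starts from $\mathrm{Ball}(o,\Delta)$ and has parameters $g\in\{1,\dots,d-1\}$ and $\delta>0$. Draw $x$ from the ball and, independently, a uniformly random $g$-dimensional subspace $V$. The base is $x+V$. The successor is either $\mathrm{Ball}(x,\delta\Delta)$ or, for a prescribed $K$, the measure $\mathrm{Cone}(x,\omega,K)$ with $2\sqrt d\,\omega8^K=\delta\Delta$.

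**Lemma 3.2.** *Let $X$ be a Borel subset of the unit ball. Let $\phi:X\to\mathbb R$ be Borel with Lebesgue-null level sets, and set $\phi=-\infty$ outside $X$. For a $g$-flat $F$, let $s(F)$ be the essential supremum of $\phi$ on $F$. Let $x,V$ be drawn as above from $\mathrm{Ball}(0,1)$. Let $h$ be an independent random vector with $|h|\le r\le\frac12$ and density $O(r^{-d})$. Then*

$$\Pr[\phi(x+h)>s(x+V)]=O\big(r^{g/2}\log(1/r)\big).$$

Intuitively, a $g$-flat hides most points within distance about $m^{-2/g}$ from all $m$ heads. The price is that each new flat can raise the dimension of the affine span of the input by $g+1\ge2$. Flat steps alone therefore last for at most $d/2$ layers.

### 3.2 Hiding behind a tube

A line through the current centre costs only one dimension. A *tube step* uses a thin neighbourhood of such a line as its base. It starts from $\nu=\mathrm{Cone}(o,\omega,K)$ and has an integer parameter $K'$. We describe it for $o=0$ and $\omega=1$; the general case follows by translation and scaling.

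Let $Q_v(\theta)$ be the half-open dyadic cube of side $2^{-v}$ that contains $\theta$. Draw $x=2^a\xi(1,\theta)$ from $\nu$ and, independently, $b$ uniformly from $\{1,\dots,K\}$. The base is

$$T=\{2^{a'}\xi'(1,\vartheta)\ :\ a'\in I_K,\ \xi'\in[1,2),\ \vartheta\in Q_{a'-b}(\theta)\}.$$

The successor is $\mathrm{Cone}(x,\omega',K')$ with $\omega'=2^b\omega$. The base lies within distance $2\sqrt d\,\omega'$ of its *axis*, the line through $o$ and $x$.

**Lemma 3.3.** *Let $1\le j\le K'\le K/4$ be integers. Perform a tube step and draw $p$ from the successor. There is an event $\mathcal G$ of probability at least $1-4d2^{-j}$ such that:*

*(a) $\Pr[\mathcal G,\ p\in A]\le2^d\nu(A)$ for every Borel set $A$;*

*(b) $\Pr[\mathcal G,\ \phi(p)>\sup_T\phi]=O(2^{jd}K'\log K/K)$ for every Borel $\phi:\mathbb R^d\to[-\infty,\infty)$.*

So a tube step defeats $m$ heads at the price of dividing the number of available scales by about $m$.

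### 3.3 The adversary

Together, the two lemmas let the adversary answer one layer.

**Lemma 3.4.** *Let $0<\eta_0<1$ and $j=\lceil\log(16d/\eta_0)\rceil$. There is $c_0=c_0(d,\eta_0)>0$ such that the following holds for all $m\ge2$. Consider a step from $\nu$ that is either a flat step with $\delta=(c_0/(m\log m))^{2/g}$ or a tube step with $j\le K'\le c_0K/(m\log K)$. Let $X\subseteq\mathbb C_d$ be Borel with $\nu(X)\ge1-\eta$, where $\eta':=2^d\eta+\eta_0<1$. Let $f_1,\dots,f_m:X\to\mathbb R$ be Borel.*

*Then for some outcome of the step, with successor $\nu'$, there are points $q_1,\dots,q_m\in X$ in the base and a Borel set $X'\subseteq X$ such that $\nu'(X')\ge1-\eta'$ and $f_i\le f_i(q_i)$ on $X'$ for every $i$.*

For $L\le d/2$ we use $L$ flat steps. For $d/2<L<d$ we use $d-L$ flat steps with $g=1$, followed by $2L-d$ tube steps. In both cases all the placed points stay close to one hyperplane, and the network cannot tell how far the remaining points are from it. This gives Theorem 3.1, and the following consequence for the architecture of [9].

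**Corollary 3.5.** *Consider a network with $B\le d-2$ Sumformer blocks of latent dimension $m$, followed by a readout of $k$ weighted averages. Suppose that for every $\alpha$-fat $P$, the minimum width of its output is within a factor $\kappa$ of $\mathsf w(P)$. Assume one of the following:*

*(i) this guarantee holds when all sums have some tolerance $\rho>0$ independent of $n$;*

*(ii) the blocks pool by maxima instead of sums, the readout weights are nonnegative, and arithmetic is exact.*

*Then $m+k=\Omega(\Phi/\log\Phi)$, where $\Phi=\Phi_{d,B+1}(\alpha)$.*

## 4 Matching constructions

**Theorem 4.1.** *For every $L\ge1$ and fixed $\varepsilon\in(0,1)$, there is an $L$-layer pooling network of latent dimension $O(\Phi)$ that outputs a relaxed $\varepsilon$-kernel of size $O_d(\varepsilon^{-(d-1)/2})$ for every $\alpha$-fat $P$. It can be built from selection heads only, from max heads only, or from sum heads of tolerance $\frac12$ only. Only in the last case do the features depend on $n$.*

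We describe the version with selection heads. Proofs for this section are in Appendix A.2.

**Measuring progress.** Let $D=d+1$ and $\widehat P=\{(p,1):p\in P\}\subset\mathbb R^D$. For a linear functional $b$, write $\|b\|=\max_{\widehat P}|b|$, and write $|b|$ for its Euclidean norm. Fatness gives $\|b\|\ge c_1\alpha|b|$ with $c_1=1/(1+\sqrt d)$. Hence $\mathrm{CH}(\pm\widehat P)$ contains the ball of radius $c_1\alpha$.

The network keeps a finite set $S\subset\mathrm{CH}(\pm\widehat P)$. Initially $S$ consists of the standard basis vectors multiplied by $c_1\alpha$, and $(p,1)$ is added for every selected point $p$. Let $V_j(Z)$ be the maximum of $|z_1\wedge\dots\wedge z_j|$ over $z_i\in Z$, with $V_0=1$. This is unchanged when $Z$ is replaced by $\mathrm{CH}(\pm Z)$. Define

$$e_j=\log\frac{V_j(\widehat P)}{V_j(S)},\qquad \sigma_j=\frac{V_j(\widehat P)}{V_{j-1}(\widehat P)}.$$

Intuitively, $\sigma_j$ is the length of the $j$-th axis of the input, and $e_j=O(1)$ means that the first $j$ axes have been found. Each $e_j$ is nonnegative, is $O(\log\frac1\alpha)$, and never increases.

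The *pivots of order $j$* are vectors $q_1,\dots,q_j\in S$ that attain $V_j(S)$. Let $\pi$ be the projection onto their orthogonal complement.

**Lemma 4.2.** *Let $Z$ be $\widehat P$ or $S$, and let $\Lambda=V_j(Z)/V_j(S)$. Every $z\in\mathrm{CH}(\pm Z)$ can be written as $\sum_ic_iq_i+\pi z$ with $|c_i|\le\Lambda$. Moreover, for $1\le r\le D-j$,*

$$V_j(S)V_r(\pi Z)\le V_{j+r}(Z)\le C\Lambda^jV_j(S)V_r(\pi Z).$$

**What one layer can do.** We apply the next lemma to coordinate projections of $\pi\widehat P$. A quantity is *known* if it is determined by the earlier answers.

**Lemma 4.3.** *Let $Y\subset\mathbb R^r$ be the image, under a known affine map, of the input points in a known Borel region. Suppose that $|y|\le R$ on $Y$ for a known $R$, and let $\lambda>1$. One layer can select $Y'\subseteq Y$ so that, for every $y\in Y$ and every linear $b$, some $y'\in Y'$ satisfies*

$$b(y)\le b(y')+(\lambda-1)|b(y')|+\mathrm{err}(b).$$

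*The error and the number of heads are as follows.*

1. *If $r=1$, then $\mathrm{err}=0$, with two heads.*
2. *If $r=2$ and $y_0\ne0$ is known, then $\mathrm{err}(b)=2|b(y_0)|$, with $O(1+\log^+(R/|y_0|)/\log\lambda)$ heads.*
3. *If $r\ge3$ and $\Delta>0$, then $\mathrm{err}(b)=\Delta|b|$, with $O_\lambda(1+(R/\Delta)^{(r-2)/2})$ heads.*

This yields three ways to make progress and one way to finish. Primes denote values after the layer. All indices are at most $D$, and the bounds in the hypotheses are assumed known.

**Lemma 4.4.** *For any $m\ge1$, one layer can achieve each of the following.*

*(A) With $O(1)$ heads, $e'_{j+1}=O(1+e_j)$.*

*(B) If $e_{j+1}\le E$, then with $O(m)$ heads, $e'_{j+2}=O(1+e_j+E/m)$.*

*(C) If $e_j=O(1)$, $\sigma_{j+1}\le R$ and $r\ge3$, then with $O(m)$ heads, either $e'_{j+r}=O(1)$ or $\sigma_{j+r}=O(m^{-2/(r-2)}R)$.*

**Lemma 4.5.** *Suppose that $e_j=O(1)$, and let $r=D-j$. One more layer can select an $\varepsilon$-kernel of $P$. The number of heads is $O(1)$ if $r\le1$. It is $O(1+E)$ if $r=2$ and $e_{j+1}\le E$. It is $O(1+(R/\alpha)^{(r-2)/2})$ if $r\ge3$ and $\sigma_{j+1}\le R$.*

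Rule (A) is the classical algorithm. Rule (C) matches the flat step. Rule (B) matches the tube step once it is run for all $j$ at the same time, so that later axes are located roughly while earlier ones are still being refined.

## 5 Conclusion and Limitations

For pooling networks, the cost of thin inputs is polynomial in $1/\alpha$ up to $d/2$ layers, polylogarithmic up to $d-1$ layers, and constant from $d$ layers on. Several questions remain. Our bounds differ by a factor $\log\Phi$, and we do not track their dependence on $\varepsilon$ or $d$. The lower bound does not cover full self-attention, or sum-pooling networks that rely on exact arithmetic. The upper bound counts heads rather than parameters, and we have not shown that continuous MLPs attain it.

## A Technical Appendices

### A.1 Proofs from Section 3

**Proof of Lemma 3.2.** Write a flat that meets the unit ball as $y+V$, with $y\in V^\perp$ and $|y|\le1$. Give these flats the measure $dV\,dy$, which has total mass $O(1)$. Let $A\subseteq X$ be Borel, and let $\mathcal F$ be a measurable family of such flats, each meeting $A$ in a set of zero $g$-dimensional measure. We first show that

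$$\Pr[x+h\in A,\ x+V\in\mathcal F]\le Cr^{g/2}|A|^{1/2}|\mathcal F|^{1/2}.\tag{1}$$

For $y\in V^\perp$ let $f_V(y)=\int_V1_A(y+v)\,dv$. The Fourier transform of $f_V$ is the restriction of $\widehat{1_A}$ to $V^\perp$. Polar coordinates and Plancherel's theorem give

$$\int dV\int_{V^\perp}|\zeta|^g|\widehat{f_V}(\zeta)|^2d\zeta=C|A|.\tag{2}$$

So $f_V$ lies in the Sobolev space $H^{g/2}(V^\perp)$ for almost every $V$.

Put $k=\lceil g/2\rceil-1$. The gradient of a weakly differentiable function vanishes almost everywhere on its zero set [10, Lemma 7.7]. By induction, all derivatives of $f_V$ of order at most $k$ vanish almost everywhere on $\{f_V=0\}$. Fix $h$, and let $h'$ be its projection onto $V^\perp$. For almost every $y$ with $f_V(y)=0$, the value $f_V(y+h')$ therefore equals the remainder after the order-$k$ Taylor polynomial at $y$. This remainder is obtained from $f_V$ by the Fourier multiplier

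$$e^{it}-\sum_{l\le k}\frac{(it)^l}{l!},\qquad t=\langle h',\zeta\rangle.$$

Its modulus is at most $C\min(|t|^k,|t|^{k+1})\le C|t|^{g/2}$. Since $f_V(y)=0$ whenever $y+V\in\mathcal F$, equation (2) gives

$$\int_{\mathcal F}f_V(y+h')^2\,dV\,dy\le Cr^g|A|.$$

Given $h$, the probability in (1) is at most $C\int_{\mathcal F}f_V(y+h')\,dV\,dy$. The Cauchy–Schwarz inequality now proves (1).

We may assume $|X|>0$. Let $U(t)=|\{p\in X:\phi(p)\le t\}|/|X|$. The level sets are null, so $U\circ\phi$ is uniformly distributed in $[0,1]$ on $X$. The event in the lemma implies $x+h\in X$ and $U(\phi(x+h))\ge U(s(x+V))$. Put $N=\lceil2d\log(1/r)\rceil$. Conditioning on $x$ and $V$ shows that these two values lie in the same dyadic interval of length $2^{-N}$ with probability $O(r^{-d}2^{-N})=O(r^d)$.

Otherwise they lie in the right and left halves, respectively, of a longer dyadic interval $J$. Let $A_J$ consist of the points of $X$ with $U\circ\phi$ in the right half, and $\mathcal F_J$ of the flats with $U\circ s$ in the left half. For $F\in\mathcal F_J$ we have $\phi>s(F)$ on $A_J$, so (1) applies to this pair. For intervals of one length, the sets $A_J$ are disjoint, and so are the families $\mathcal F_J$. By Cauchy–Schwarz, each of the $N$ lengths contributes $O(r^{g/2})$. ∎

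**Proof of Lemma 3.3.** Write $p=x+2^{b+k}\xi'(1,\theta')$, where $k\in I_{K'}$, $\xi'$ and $\theta'$ are the random variables of the successor. Put $\tau=2^{b+k-a}\xi'$, so that $\tau\le2^{-K'}$. Then $p=2^a\xi_p(1,\theta_p)$, where

$$\xi_p=\xi+\tau,\qquad\theta_p=(1-\lambda)\theta+\lambda\theta',\qquad\lambda=\tau/\xi_p\in[2^{b+k-a-2},2^{b+k-a+1}].$$

Put $\ell=k+j\le4K'\le K$. Let $\mathcal G$ be the event that $\xi_p<2$ and $\theta_p\in Q_{a-b-\ell}(\theta)$. The first condition fails with probability at most $2^{-j}$. The second can fail only if $\theta$ is within $2^{1-j}$ side lengths of the boundary of that cube, which has probability at most $4(d-1)2^{-j}$.

*Part (a).* Given $a$ and $p-x$, the density of $p$ is at most $2^{-ad}$. On $\mathcal G$, the point $p$ lies in the support of the $a$-th shell of $\nu$, whose density is at least $2^{1-d}2^{-ad}$. Averaging over $a$ proves (a).

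*Part (b).* Condition on $k$, which fixes $\ell$. For $a\in I_K$ and $1\le b\le2K$, define

$$F(a,b,\theta)=\sup\{\phi(2^a\xi(1,\vartheta)):\xi\in[1,2),\ \vartheta\in Q_{a-b}(\theta)\},$$

$$G(a,b,\theta)=\max\{F(a',b,\theta):a'\in I_K,\ a'\le a-\ell\},$$

with $\max\emptyset=-\infty$. Both are nondecreasing in $b$. For $b\le K$, the value $G(a,b,\theta)$ depends on $\theta$ only through $Q_{a-b-\ell}(\theta)$. For $b\le K$, call $(a,b)$ *marked for $\theta$* if

$$F(a,b,\theta)<G(a,b+\ell,\theta).$$

This property depends on $\theta$ only through $Q_{a-b}(\theta)$.

Let $s=\sup_T\phi=\max_{a'}F(a',b,\theta)$, and suppose that $\mathcal G$ holds and $\phi(p)>s$. Then $F(a,b+\ell,\theta)>s$. Let $a_0$ be the least index with $F(a_0,b+\ell,\theta)>s$. It is determined by $(b,\theta)$, which is independent of $a$. So the case $a-\ell<a_0\le a$ has probability at most $\ell/K$. In the remaining case $a_0\le a-\ell$, two facts hold.

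1. The pair $(a,b)$ is marked for $\theta$, because $F(a,b,\theta)\le s<G(a,b+\ell,\theta)$.
2. No pair $(a,b')$ with $1\le b'\le b-\ell$ is marked for $\theta_p$, because
$$F(a,b',\theta_p)\ge\phi(p)>s\ge G(a,b,\theta)=G(a,b,\theta_p)\ge G(a,b'+\ell,\theta_p).$$

Fix $a$. Let $\beta_b(\vartheta)$ be the fraction of $Q_{a-b-\ell}(\vartheta)$ on which $(a,b)$ is marked. Given $b,\xi,\xi'$, the pair $(\theta,\theta_p)$ has density at most $\lambda^{1-d}\le C2^{jd}/|Q_{a-b-\ell}|$. Integrating over $\theta$ first, the probability of the remaining case, given $a$ and $b$, is at most

$$C2^{jd}\int\beta_b(\vartheta)\,\mathbf 1\big[(a,b-\ell),(a,b-2\ell),\dots\text{ are unmarked for }\vartheta\big]\,d\vartheta.\tag{3}$$

We sum the integrals in (3) over one residue class $b_1>\dots>b_J$ of $\{1,\dots,K\}$ modulo $\ell$. Take $\vartheta$ uniform, and let $M_i$ indicate that $(a,b_i)$ is marked for $\vartheta$. Reveal the nested cubes $Q_{a-b_i}(\vartheta)$ in order, starting from $Q_{a-b_1-\ell}(\vartheta)$. Then $\beta_{b_i}$ is the conditional expectation of $M_i$ given the previous cube. Since $(1-\beta)e^\beta\le1$, each product

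$$Z_t=\prod_{i>t}(1-M_i)e^{\beta_{b_i}},\qquad0\le t\le J,$$

has expectation at most 1. Let $\Sigma$ be the sum of the integrands over the class. If $t$ is the last marked index, or $t=0$ when there is none, then $\Sigma\le1+\ln Z_t$. Hence $e^{\Sigma-1}\le\sum_tZ_t$, and Jensen's inequality gives $\mathbb E\Sigma\le1+\ln(J+1)$.

There are $\ell\le4K'$ residue classes and $K$ equally likely values of $b$. This proves (b). ∎

**Proof of Lemma 3.4.** We may assume that $X$ lies in the support of $\nu$. We first break ties. If $t_1,t_2,\dots$ are the values that $f=f_i$ takes on sets of positive measure, put

$$\tilde f(p)=f(p)+\sum_k2^{-k}\Big(\mathbf 1[f(p)>t_k]+\frac{p_1+2}{4}\,\mathbf 1[f(p)=t_k]\Big).$$

This function has null level sets, and $f(p)>f(q)$ implies $\tilde f(p)>\tilde f(q)$. Extend it by $-\infty$ outside $X$.

Perform the step and draw $p$ from the successor. Let $s_i$ be the essential supremum of $\tilde f_i$ on the flat, or its supremum on the tube. Say that $p$ *fails* if $p\notin X$ or if $\tilde f_i(p)\ge s_i$ for some $i$. The successor has a density, so equality at a point of $X$ has probability zero.

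For a flat step, apply Lemma 3.2, shell by shell if the successor is a cone. The failure probability is at most

$$\eta+C\delta+Cm\delta^{g/2}\log(1/\delta),$$

where $C\delta$ accounts for $p$ leaving the ball. For a tube step, Lemma 3.3 bounds it by

$$2^d\eta+4d2^{-j}+C2^{jd}mK'\log K/K.$$

For small $c_0$, both bounds are at most $2^d\eta+\eta_0/2$.

Fix an outcome whose conditional failure probability is no larger. Some points do not fail, so every $s_i>-\infty$. Choose $q_i$ in the base with $\tilde f_i(q_i)$ above a finite threshold smaller than $s_i$. Then $q_i\in X$. Let $X'=\{p\in X:\tilde f_i(p)\le\tilde f_i(q_i)\text{ for all }i\}$. As the thresholds increase to the $s_i$, continuity of measure gives $\nu'(X')\ge1-\eta'$. ∎

**Proof of Theorem 3.1.** By adding a head we may assume $m\ge2$. Let $K_0=K_0(d,\kappa)$ be a large integer, and put $\eta_0=2^{-dL}/(2K_0)$. The number $j$ in Lemma 3.4 is $O_d(\log K_0)$, so we may assume $j\le K_0$.

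*The steps.* Start from $\nu_0=\mathrm{Ball}(0,\frac12)$, and let $X_0$ be its support. All flat steps use the value of $\delta$ in Lemma 3.4.

- If $L\le d/2$, use $L$ flat steps whose dimensions $g_1,\dots,g_L$ attain the minimum defining $\gamma$. The last one leads to a cone with parameter $K_0$.
- If $L>d/2$, let $M=\lceil Cm\log m\rceil$. Use $d-L$ flat steps with $g=1$, the last leading to a cone with parameter $K_0M^{2L-d}$. Then use $2L-d$ tube steps, each with $K'=K/M$. For large $C$ these satisfy the hypothesis of Lemma 3.4.

All other flat steps lead to balls. Let $\omega$ be the scale of the first cone. In the two cases, respectively,

$$\omega\ge c\,(m\log m)^{-1/\gamma}\qquad\text{and}\qquad\log(1/\omega)\le C(m\log m)^{2L-d}.\tag{4}$$

*The answers.* Put $n_{L+1}=2d+2$. For $t=L,\dots,1$, put $N_t=\lceil n_{t+1}/\rho\rceil$ and $n_t=n_{t+1}+mN_t$. The input size is $n=n_1$, fixed in advance.

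At layer $t$, the earlier answers determine the features $\phi_1,\dots,\phi_m$. Let $f_i=|\phi_i|$ for sum heads and $f_i=\phi_i$ for other heads. Lemma 3.4, applied to $(\nu_{t-1},X_{t-1})$, gives $\nu_t$, $X_t$ and points $q_i$. Add $N_t$ copies of each $q_i$ to the input, and answer exactly for the multiset built so far.

These answers remain admissible after any $n_{t+1}$ points of $X_t$ are added. Maxima do not change, and maximizers remain maximizers. The $i$-th sum changes by at most

$$n_{t+1}|\phi_i(q_i)|\le\rho N_t|\phi_i(q_i)|\le\rho\sum_{p\in P}|\phi_i(p)|.$$

All later points do come from $X_t$. So any $2d+2$ points of $X_L$ complete the input consistently with every answer. Without sum heads, we may take $N_t=1$.

*The geometry.* Write $\nu_L=\mathrm{Cone}(o,\omega_*,K_0)$. Scales increase during tube steps, so $\omega_*\ge\omega$. The flats span an affine space of dimension at most $\sum_t(g_t+1)-1$. Each tube axis passes through a point of the preceding flat or axis, so it adds at most one dimension. In both cases the total is at most $d-1$. Hence all points placed so far lie within distance $2\sqrt d\,\omega_*$ of a hyperplane $H$ through $o$.

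We have $\nu_L(X_L)\ge1-2^{dL}\eta_0=1-1/(2K_0)$. So $X_L$ has measure at least $\frac12$ in every shell. Its part in shell $a$ has volume at least $\frac12(\omega_*2^a)^d$ and diameter $O_d(\omega_*2^a)$. A simplex of nearly maximum volume with vertices in that part has volume $\Omega_d((\omega_*2^a)^d)$, and therefore inradius $\Omega_d(\omega_*2^a)$.

Take such simplices in the shells $a=2K_0+1$ and $a=3K_0$. Complete the input to $P^-$ with two copies of the vertices of the small simplex. Complete it to $P^+$ with the vertices of both simplices. Then

$$\mathsf w(P^-)=O_d(\omega_*4^{K_0}),\qquad\mathsf w(P^+)=\Omega_d(\omega_*8^{K_0}).$$

Let $A$ be the $(d-1)$-volume of the projection of $\mathrm{CH}(P^-)$ onto $H$. The two hull volumes are $O_d(\omega_*4^{K_0}A)$ and $\Omega_d(\omega_*8^{K_0}A)$. The second estimate holds because the volume of a convex body is at least $1/d$ times the length of any chord times the volume of its projection along that chord.

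For large $K_0$ we get $\mu(P^+)>\kappa^2\mu(P^-)$, so the common output is wrong for one of the two inputs. Both lie in a ball of radius $\frac12$ and are $c\omega$-fat. Correctness therefore forces $\alpha>c\omega$. By (4), $m\log m=\Omega(\Phi)$. ∎

**Proof of Corollary 3.5.** Append the computation of the minimum width to the network. In case (i), Theorem 3.1 applies directly. In case (ii), the weights are nonnegative and the coordinates lie in $[-1,1]$. Tolerance $\rho$ in the readout sums then changes each output coordinate by at most $4\rho$. Since $\mathsf w(P)\ge2\alpha$, tolerance $\rho=c\alpha$ still gives a $2\kappa$-approximation, and Theorem 3.1 applies. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.2.** Let $v_i$ be the volume spanned by the pivots other than $q_i$. Replacing $q_i$ by $z$ gives squared volume

$$c_i^2V_j(S)^2+|\pi z|^2v_i^2\le\Lambda^2V_j(S)^2.$$

So $|c_i|\le\Lambda$. Also $R=V_1(\pi Z)$ is at most $\Lambda$ times the distance from any pivot to the span of the others.

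Appending $r$ points of $Z$ to the pivots proves the left inequality. For the right one, expand $z_1\wedge\dots\wedge z_{j+r}$ using $z=\sum c_iq_i+\pi z$. There are $O(1)$ terms. A nonzero term contains $i\le j$ distinct pivots, which span some volume $v$. Its norm is at most $\Lambda^ivR^{j-i}V_r(\pi Z)$. Adding the missing pivots one at a time shows that $vR^{j-i}\le\Lambda^{j-i}V_j(S)$. ∎

**Proof of Lemma 4.3.** All scores below are bounded. A head can therefore be restricted to a region by giving a lower score to all other points and discarding an answer outside the region. For $r=1$, select the largest and smallest points.

For $r\ge2$, choose $s_0>0$. Cover the points with $|y|_\infty\ge s_0$ by the frusta

$$\{y:\ s\le\pm y_i<\lambda s,\ \ |y_i|=|y|_\infty\},\qquad s=s_0,\lambda s_0,\lambda^2s_0,\dots\le R.$$

Within one frustum write $\bar y=y/|y_i|$. If $b(\bar y)\le b(\bar y')+\beta|b|$ with $\beta\ge0$, then

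$$b(y)\le\frac{|y_i|}{|y'_i|}\,b(y')+\lambda s\beta|b|\le b(y')+(\lambda-1)|b(y')|+\lambda s\beta|b|.\tag{5}$$

For $r=2$, rotate so that $y_0=(s_0,0)$. In each frustum the points $\bar y$ lie on a segment, and selecting the two extreme ones gives (5) with $\beta=0$. In the square $|y|_\infty<s_0$, select the points with largest and smallest second coordinate. The error there is at most $2s_0|b_1|=2|b(y_0)|$.

For $r\ge3$, let $s_0=\Delta/(2\sqrt r)$, and select any one point with $|y|_\infty<s_0$. In each frustum we apply the construction of [6] to the points $\bar y\in[-1,1]^{r-1}$, with $\beta=\Delta/(\lambda s)$. Take a $\sqrt\beta$-net of the sphere of radius $\sqrt r+1$ in $\mathbb R^{r-1}$, and select the nearest point to each of its $O(\beta^{-(r-2)/2})$ sites.

To check the error, let $z^*$ be extreme in a unit direction $u$. The ray $z^*+tu$ meets the sphere at some $t\ge1$. Let $v$ be a site within $\sqrt\beta$ of that point, and let $z$ be the point selected for $v$. From $|z-v|\le|z^*-v|$ we get

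$$2t\langle z-z^*,u\rangle\ge|z-z^*|^2-2\sqrt\beta\,|z-z^*|\ge-\beta.$$

So (5) applies, with error $\Delta|b|$. Summing the geometric series over $s$ gives the number of heads. ∎

**Proof of Lemma 4.4.** Use the pivots of order $j$, and let $Y=\pi\widehat P$. For a set $I$ of $r$ coordinates in an orthonormal basis of the range of $\pi$, let $Y_I$ be the corresponding projection. By the Cauchy–Binet formula, some $I$ has $V_r(Y)\le CV_r(Y_I)$. We run Lemma 4.3 for every $I$ and analyse this one.

Suppose that the enlarged set $S'$ satisfies

$$\max_{Y_I}|b|\le\Gamma\max_{(\pi S')_I}|b|\quad\text{for all linear }b.\tag{6}$$

Then $Y_I\subseteq\Gamma\,\mathrm{CH}(\pm(\pi S')_I)$, so $V_r(Y)\le C\Gamma^rV_r(\pi S')$. Since $V_{j+r}(S')\ge V_j(S)V_r(\pi S')$, Lemma 4.2 gives

$$e'_{j+r}=O(1+e_j+\log\Gamma).$$

(A) Case 1 of Lemma 4.3 gives (6) with $\Gamma=1$.

(B) Let $y_0$ be the longest vector of $\pi S$. Applying Lemma 4.2 to $\widehat P$ and to $S$ gives

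$$V_j(S)V_1(Y)\le V_{j+1}(\widehat P)\le2^EV_{j+1}(S)\le C2^EV_j(S)|y_0|.\tag{7}$$

So $V_1(Y)\le C2^E|y_0|$. Choose the basis so that all coordinates of $y_0$ are equal. Each coordinate-plane projection of $y_0$ then has length $\Omega(|y_0|)$. Apply case 2 with this projection and $\lambda=2^{1+E/m}$. It uses $O(m)$ heads and gives (6) with $\Gamma=\lambda+2$.

(C) Lemma 4.2 gives $V_1(Y)=O(R)$. Apply case 3 with $\lambda=2$ and $\Delta=m^{-2/(r-2)}R$, which uses $O(m)$ heads. If $\max_{y\in Y_I}|b(y)|\ge2\Delta|b|$ for all $b$, then (6) holds with $\Gamma=4$. Otherwise $Y_I$ lies within distance $2\Delta$ of a hyperplane through the origin. Expanding determinants along its normal gives $V_r(Y)\le CV_r(Y_I)\le C\Delta V_{r-1}(Y)$. By Lemma 4.2, $\sigma_{j+r}=O(\Delta)$. ∎

**Proof of Lemma 4.5.** Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. By Lemma 4.2, the coefficient vectors $(c_1,\dots,c_j)$ of the points of $\widehat P$ lie in a box of constant size. Divide this box into $O(1)$ cells of side $\varepsilon'$. For each cell, apply Lemma 4.3 with $\lambda=1+\varepsilon'$ to the projections $\pi z$ of its points. If $r=0$, select any one point of the cell instead.

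For $r=2$, let $y_0$ be $\varepsilon'$ times the longest vector of $\pi S$, and bound the number of heads using (7). For $r\ge3$, let $\Delta=\varepsilon'\alpha$. These choices give the stated numbers of heads.

For every linear $b$ on $\mathbb R^D$ we have $|b(q_i)|\le\|b\|$. Hence $|b(\pi z)|=O(\|b\|)$ for all $z\in\mathrm{CH}(\pm\widehat P)$. Also $\alpha|b|=O(\|b\|)$. So every $z\in\widehat P$ has a selected point $z'$ in its cell with

$$b(z)-b(z')=\sum_i(c_i-c'_i)\,b(q_i)+b(\pi z)-b(\pi z')\le C\varepsilon'\|b\|,$$

where $C$ does not depend on $\varepsilon'$. Take $b(p,1)=\pm(\langle u,p\rangle-t)$, where $t$ is the midpoint of the projection of $P$ onto $u$. Then $\|b\|=\mathsf w_u(P)/2$. The selected points therefore have width at least $(1-C\varepsilon')\mathsf w_u(P)$ in direction $u$. ∎

**Proof of Theorem 4.1.** Put $m=\lceil\Phi\rceil$ and $K=\log(1/\alpha)$. We first use selection heads. When $L>d/2$, the first layer selects the extreme points in each coordinate. For $p,p'\in\mathbb C_d$ we have

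$$|p-p'|\le|(p,1)\wedge(p',1)|\le\sqrt D\,|p-p'|.$$

So $e_1$ and $e_2$ are $O(1)$ after that layer.

*Case $L\ge d$.* Rule (A) gives $e_d=O(1)$ after $d-1$ layers. Finish by Lemma 4.5 with $r=1$.

*Case $d/2<L<d$.* In layers $2,\dots,L-1$, apply rule (B) for every $j$. We claim that after $t$ layers,

$$e_j=O(1+Km^{j-2t-1})\quad\text{for all }j.$$

For $t=1$ this holds because $e_j=O(1)$ for $j\le2$ and $e_j=O(K)$ for all $j$. If it holds for $t$, then rule (B) gives

$$e'_{j+2}=O\big(1+Km^{j-2t-1}+Km^{j-2t}/m\big)=O\big(1+Km^{(j+2)-2(t+1)-1}\big).$$

Since $K\le m^{2L-d}$, after $L-1$ layers we have $e_{d-1}=O(1)$ and $e_d=O(m)$. Finish by Lemma 4.5 with $r=2$.

*Case $L\le d/2$.* Here $K=O(m)$. We maintain the following invariant after $t\le L-1$ layers. Either $e_D=O(1)$, or there are positive integers $g_1,\dots,g_t$ such that

$$j=\sum_{i\le t}(g_i+1)<D,\qquad e_j=O(1),\qquad\sigma_{j+1}\le R=C\prod_{i\le t}m^{-2/g_i}.$$

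This holds for $t=0$. The network need not know which alternative holds. There are only $O(1)$ alternatives, so it runs the heads for all of them. Extra selected points do no harm.

To maintain the invariant, run (A), run (B) with $E=O(K)$, and run (C) for all $3\le r\le D-j$. Then $e'_{j+1}$ and $e'_{j+2}$ are $O(1)$ whenever these indices are at most $D$. If the first alternative of (C) holds for every $r$, then $e'_D=O(1)$. Otherwise take the least $r$ for which it fails. Then $e'_{j+r-1}=O(1)$ and $\sigma_{j+r}=O(m^{-2/(r-2)}R)$. This is the invariant with $g_{t+1}=r-2$.

In the last layer apply Lemma 4.5. If $e_D=O(1)$ or $D-j\le2$, it uses $O(K)=O(m)$ heads. Otherwise put $g_L=D-j-2\ge1$. Then $g_1+\dots+g_L=d-L$, so

$$Rm^{-2/g_L}\le Cm^{-1/\gamma}\le C\alpha.$$

The number of heads is $O(1+(R/\alpha)^{g_L/2})=O(m)$.

In all three cases we run the construction with $\varepsilon/2$. The output is an $(\varepsilon/2)$-kernel of the selected points, of size $O_d(\varepsilon^{-(d-1)/2})$ [1].

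*Max heads and sum heads.* Round the input to a grid in $\mathbb C_d$ of mesh $\tau=c\varepsilon\alpha$. The hull of the rounded set contains a translate of $\frac\alpha2\mathbb C_d$, which is the only consequence of fatness used above. To simulate a selection head on the rounded set, give the grid points distinct integer ranks in order of score.

A max head applied to the rank identifies the highest-ranked point present. A sum head applied to $(4n)^{\mathrm{rank}}$ does so too. Indeed, if the highest rank present is $i$, then its answer lies in $[\frac12(4n)^i,\frac32n(4n)^i]$, and these intervals are disjoint.

We thus obtain an $(\varepsilon/4)$-kernel $\widetilde Q$ of the rounded set. Its minimum width is $\Omega(\alpha)$, so its hull contains a ball of radius $c'\alpha$, with $c'=c'(d)$. Move each point of $\widetilde Q$ a fraction $\varepsilon/4$ of the way to the centre of this ball, and call the result $Q$.

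The ball of radius $c'\varepsilon\alpha/4$ about each $q\in Q$ lies in $\mathrm{CH}(\widetilde Q)$, and hence within distance $\sqrt d\,\tau$ of $\mathrm{CH}(P)$. For small $c$, comparing support functions gives $q\in\mathrm{CH}(P)$. Finally,

$$\mathsf w_u(Q)\ge(1-\varepsilon/4)^2\big(\mathsf w_u(P)-2\sqrt d\,\tau\big)\ge(1-\varepsilon)\mathsf w_u(P).$$

So $Q$ is a relaxed $\varepsilon$-kernel of $P$. ∎
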